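# Identifiability of Graphical ARMA Models from Few Covariance Lags

Claude

*Autonomous unpublished manuscript*

***Abstract*— In the covariance extension approach to graphical ARMA models of order $n$, the scalar moving-average part is a free parameter. We show that the covariances between unlinked nodes remove this freedom. Unless the graph is a disjoint union of cliques, the lags $0,\dots,n$ determine a generic model up to finitely many alternatives. On large connected graphs of bounded degree, far fewer lags determine it uniquely. If such a graph has $m$ nodes and degeneracy $d$, and $n\ge\max\{6,d+2\}$, then the lags up to $(2d+1)n/m+3+O(1/m+n/m^2)$ suffice. In particular, the joint law of four consecutive samples determines generic models of order proportional to $m$. The constant $2d+1$ is asymptotically optimal for trees of bounded degree, band graphs and lattice boxes. The order is assumed known, and no claim is made about numerical conditioning.**

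## I. Introduction

Let $\{x(t)\}_{t\in\mathbb Z}$ be a real, zero-mean, stationary Gaussian process of dimension $m\ge2$, with covariance lags $R_j=E\{x(j)x(0)^{\mathsf T}\}$ and positive definite spectral density $\Phi$. Two components are conditionally independent given the others exactly when the corresponding entry of $\Phi^{-1}$ vanishes identically [3], [4]. The remaining pairs are the links of a graph $G$. Following the autoregressive theory of [5], Avventi, Lindquist and Wahlberg [1] introduced the graphical ARMA models

$$\Phi=\psi Q^{-1}.\tag{I.1}$$

Here $\psi$ is a scalar and $Q$ a matrix pseudo-polynomial, both of degree at most $n\ge1$, and $Q$ vanishes off the graph.

The problem posed in [1] is to find such a model with given lags $R_0,\dots,R_n$. It is proved there that, for each $\psi$, the entries of these lags *on the graph* determine $Q$. Thus $\psi$ remains free, as it does in classical rational covariance extension [6], [7], [8]. It has to be supplied from other information, either in a preliminary estimation step [1], [2] or through cepstral coefficients [9]. The entries *off the graph* are used in [1] only to validate a fitted model.

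We ask what these unused entries determine. A first answer is a dichotomy (Theorem 3). If $G$ is a disjoint union of cliques, every $\psi$ is compatible with $R_0,\dots,R_n$. On any other graph, the lags of a generic model are shared by only finitely many models.

Our main result is that on sparse graphs the model is unique and most of these lags are unnecessary. Let $h^*(G,n)$ be the least $h$ such that $R_0,\dots,R_h$ determine a generic model among all models of order $n$ on $G$. Suppose that $G$ is connected, with $L$ links, degrees at most $\Delta$ and degeneracy $d$. For $m\ge C_\Delta$ and $n\ge\max\{6,d+2\}$, we prove that

$$\Big(\frac{2L}{m}+1\Big)\frac nm-\frac12\ \le\ h^*(G,n)\ \le\ (2d+1)\frac nm+3+C_\Delta\Big(\frac1m+\frac n{m^2}\Big),\tag{I.2}$$

where $C_\Delta$ depends only on $\Delta$. The lower bound merely counts parameters. The leading terms agree when $L/m\to d$, as happens for trees, band graphs and lattice boxes.

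The underlying Theorem 8 has explicit hypotheses. For example, on any tree with 1000 nodes and degrees at most three, the four matrices $R_0,\dots,R_3$ determine a generic model of any given order between 6 and 632.

For comparison, the extended Yule–Walker method uses lags up to $2n$ [10], and the results of [1], [2], [5], [9] use lags up to $n$. The closest work we know on trading sparsity for temporal information recovers sparse *first-order* dynamics from an equilibrium covariance [11], [12]. We know of no earlier identifiability theorem for (I.1) with fewer lags than the order.

Three ideas are borrowed. Comparing tangent spaces at two generic preimages comes from global rigidity [13], and [14] has a related passage from local to global identifiability for secant varieties. Our degeneration to sharp spectral lines is motivated by harmonic retrieval [15]. The delays in Lemma 7 form a nested array in the sense of [16].

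Section II collects notation and known facts. Section III contains the main results, and Section IV derives (I.2) and its consequence for short data strings.

## II. Preliminaries

We write $z=e^{i\theta}$ and $\xi=z+z^{-1}$. A dot denotes $d/d\theta$, and an integral without limits is a mean over the unit circle. Let

$$\mathcal H_n=\Big\{\sum_{|j|\le n}Y_jz^j:\ Y_j\in\mathbb R^{m\times m},\ Y_{-j}=Y_j^{\mathsf T}\Big\},\qquad \dim\mathcal H_n=\frac{m(m+1)}2+nm^2.$$

Its scalar counterpart $\mathcal C_n$ consists of the real polynomials in $\xi$ of degree at most $n$.

### *Graphical models*

As in [1], $G=(V,E)$, where $V=\{1,\dots,m\}$ and $E\subset V\times V$ is symmetric and contains the diagonal. A link is an unordered pair of distinct adjacent nodes. We use the following graph parameters:

- $L$ is the number of links, and $\Delta$ is an upper bound for the degrees;
- $\alpha$ is the largest size of a set of pairwise unlinked nodes;
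- the *degeneracy* $d$ is the least integer for which the nodes can be numbered so that each has at most $d$ higher-numbered neighbors.

Then $d\le\Delta$, and greedy coloring gives $\alpha\ge m/(d+1)$.

Let $\mathcal H_n(E)$ consist of the members of $\mathcal H_n$ that vanish outside $E$, and let $\mathcal P_n\subset\mathcal H_n(E)$ consist of those that are positive definite on the circle. A *model* is a point of the convex set

$$\Theta=\Big\{(\psi,Q)\in\mathcal C_n\times\mathcal P_n:\ \psi>0,\ \int\psi=1\Big\},\qquad \dim\Theta=n+m(n+1)+L(2n+1).$$

The following is contained in [1, Theorem 7].

*Theorem 1:* For each model $(\psi,Q)$ and each positive $\psi'\in\mathcal C_n$, there is exactly one $Q'\in\mathcal P_n$ such that $\psi Q^{-1}$ and $\psi'Q'^{-1}$ have the same covariances $[R_j]_{k\ell}$ for $(k,\ell)\in E$ and $0\le j\le n$.

### *The moment map*

Let $M_hX$ be the list of Fourier coefficients of $X$ with indices $|j|\le h$, and put

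$$F_h(\psi,Q)=M_h(\psi Q^{-1}).$$

Knowing $F_h$ is the same as knowing $R_0,\dots,R_h$. The differential of $F_h$ is

$$(\phi,P)\mapsto M_h\big(Q^{-1}(\phi Q-\psi P)Q^{-1}\big),\tag{II.1}$$

where $\phi\in\mathcal C_n$, $\int\phi=0$ and $P\in\mathcal H_n(E)$.

A property is *generic* if it holds outside a semialgebraic subset of $\Theta$ of smaller dimension. Such a subset has measure zero. We use these standard facts [17]:

- semialgebraic maps do not increase dimension, and neither do preimages under semialgebraic immersions;
- discrete semialgebraic sets are finite;
- outside a semialgebraic subset of smaller dimension, a semialgebraic set of dimension $s$ is locally an $s$-dimensional $C^1$ submanifold.

*Lemma 2:* The map $F_h$ is real analytic and semialgebraic. If its differential is injective at one model, then the fiber through a generic model is finite. If the fiber through a generic model is finite, then

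$$h\ge\frac{(2L+m)n}{m^2}-\frac12.\tag{II.2}$$

*Proof:* Analyticity is clear. Write $\det Q=a(z)a(z^{-1})$, where $a$ is a real polynomial without zeros in the closed unit disc. Then $\psi Q^{-1}=W/a+(W/a)^*$, where $W$ is any real matrix polynomial of degree at most $mn$ solving

$$a(z^{-1})W(z)+a(z)W(z^{-1})^{\mathsf T}=\psi\operatorname{adj}Q.$$

Such a $W$ is obtained from the analytic part of $\psi Q^{-1}$. The lags are rational in the coefficients of $a$ and $W$, so $F_h$ is semialgebraic by the Tarski–Seidenberg theorem.

If the differential is injective somewhere, then by analyticity it is injective outside a set $Z$ of smaller dimension. The set $F_h^{-1}(F_h(Z))$ also has smaller dimension. Every fiber outside it is discrete, hence finite.

Finally, the constant rank theorem shows that finite generic fibers require $\dim\Theta\le\dim\mathcal H_h$. This implies (II.2). ■

We shall repeatedly use matrices of delays

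$$\Lambda=\operatorname{diag}(z^{t_1},\dots,z^{t_m}),\qquad t_k\in\mathbb Z,$$

for which $[\Lambda^*B\Lambda]_{k\ell}=z^{t_\ell-t_k}B_{k\ell}$.

## III. Main results

We begin with the data $R_0,\dots,R_n$ considered in [1].

*Theorem 3:* If $G$ is a disjoint union of cliques, then every nonempty fiber of $F_n$ contains exactly one model for each normalized positive $\psi\in\mathcal C_n$. For every other graph, the fiber of $F_n$ through a generic model is finite.

*Proof:* In the first case $Q^{-1}$ vanishes outside $E$, so the claim is Theorem 1.

Otherwise there are unlinked nodes $a,b$ with a common neighbor $c$. Let $B$ be a constant positive definite matrix whose nonzero off-diagonal entries are exactly those on the links $\{a,c\}$ and $\{b,c\}$. Set $t_c=n$ and all other delays to zero, and take $\psi=1$ and $Q=\Lambda^*B\Lambda$.

Let $(\phi,P)$ lie in the kernel of the differential of $F_n$. Fix $1\le j\le n$. Let $Y$ be the coefficient of $z^j$ in $\phi B-\Lambda P\Lambda^*$, and put $X=B^{-1}YB^{-1}$. Since $B$ is block diagonal, we may restrict these matrices to $\{a,b,c\}$.

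The vanishing of (II.1) gives $X_{k\ell}=0$ whenever $|j+t_\ell-t_k|\le n$. Hence only $X_{ac}$ and $X_{bc}$ can be nonzero. The missing link gives

$$0=Y_{ab}=B_{aa}X_{ac}B_{cb},\qquad 0=Y_{ba}=B_{bb}X_{bc}B_{ca}.$$

Thus $X=Y=0$ on this block. Since $z^{-n}P_{ac}$ has no positive powers, $Y_{ac}=\phi_jB_{ac}$, where $\phi_j$ is the coefficient of $z^j$ in $\phi$. Therefore $\phi=0$.

Pairing (II.1) with $P$ now gives $\int\operatorname{tr}(PQ^{-1}PQ^{-1})=0$, so $P=0$. Lemma 2 completes the proof. ■

### *From local to global uniqueness*

Consider the map (II.1) on the larger space $\mathcal C_{n+1}\times\mathcal H_{n+1}(E)$. Its kernel always contains the two-dimensional space $\{(c\psi,cQ):c\in\mathcal C_1\}$. We call the model *$h$-regular* if this is the whole kernel.

*Proposition 4:* Suppose that an $h$-regular model exists. Then a generic model has a finite fiber under $F_h$, and it is the only point of its fiber under $F_{h+1}$. Both maps are immersions at a generic model.

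*Proof:* Call a model *good* if it is $h$-regular, the polynomials $\psi,Q_{11},Q_{22}$ have degree exactly $n$, and $Q_{11},Q_{22}$ are coprime. Regularity is a maximal rank condition on an analytic semialgebraic matrix. Hence the set $Z$ of models that are not good has smaller dimension.

At a good model, the degree bound and the normalization $\int\phi=0$ remove the kernel of (II.1). Thus $F_h$ and $F_{h+1}$ are immersions there, and Lemma 2 gives finiteness.

For $N=n,n+1$, define

$$\mathcal T_N(\psi,Q)=\{Q^{-1}(\phi Q-\psi P)Q^{-1}:\ \phi\in\mathcal C_N,\ P\in\mathcal H_N(E)\}.$$

The range of the differential of $F_{h+1}$ is $M_{h+1}\mathcal T_n$. Moreover $\xi\mathcal T_n\subset\mathcal T_{n+1}$, and at a good model $M_h$ is injective on $\mathcal T_{n+1}$.

The image of a generic model $(\psi,Q)$ avoids $F_{h+1}(Z)$. It is also a point near which $F_{h+1}(\Theta)$ is a manifold of dimension $\dim\Theta$. Let $(\psi',Q')$ be any model with the same image. Both models are good, and both differentials map onto the tangent space of this manifold. Therefore

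$$M_{h+1}\mathcal T_n(\psi,Q)=M_{h+1}\mathcal T_n(\psi',Q').$$

For $0\le j\le n$ we have $\xi^jQ^{-1}\in\mathcal T_n(\psi,Q)$. Choose $X_j\in\mathcal T_n(\psi',Q')$ with $M_{h+1}X_j=M_{h+1}(\xi^jQ^{-1})$. Multiplication by $\xi$ costs one lag, so

$$M_h(\xi X_j-X_{j+1})=0,\qquad 0\le j<n.$$

Regularity of $(\psi',Q')$ yields $X_j=\xi^jX_0$. Consequently, for every $\phi\in\mathcal C_n$,

$$\phi X_0\in\mathcal T_n(\psi',Q'),\qquad M_{h+1}(\phi X_0)=M_{h+1}(\phi Q^{-1}).\tag{III.1}$$

Take $\phi=\psi$. Then $\psi X_0$ and $\psi'Q'^{-1}$ belong to $\mathcal T_n(\psi',Q')$ and have the same moments, so they are equal. Hence

$$\psi\,(Q'X_0Q')=\psi'Q'.$$

The matrix in parentheses is a pseudo-polynomial, so $\psi$ divides both $\psi'Q'_{11}$ and $\psi'Q'_{22}$. Coprimeness, the degrees and the normalization give $\psi=\psi'$. Thus $X_0=Q'^{-1}$.

The products $\phi z^j$ with $\phi\in\mathcal C_n$ and $|j|\le1$ span a space containing $z^{-n},\dots,z^n$. By (III.1), $M_n(Q^{-1}-Q'^{-1})=0$. Pairing with $Q'-Q$ gives

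$$\int\operatorname{tr}\big[(Q'-Q)Q^{-1}(Q'-Q)Q'^{-1}\big]=0,$$

and positivity gives $Q'=Q$. ■

### *Resonant models*

It remains to find one regular model, and we look near the boundary of $\mathcal P_n$. Call $Q\in\mathcal H_n(E)$ *resonant* if:

- it is positive semidefinite on the circle, and singular exactly at $\pm\theta_1,\dots,\pm\theta_q$, with distinct $\theta_p\in(0,\pi)$;
- at $\theta_p$, its kernel is a line $\mathbb Cu_p$ and its smallest eigenvalue has positive second derivative.

For such a $Q$, define the real-linear map

$$JY=\big(Y(e^{i\theta_p})u_p,\ u_p^*\dot Y(e^{i\theta_p})u_p\big)_{p=1}^q.$$

For Hermitian $Y$ the numbers $u_p^*Yu_p$ and $u_p^*\dot Yu_p$ are real, so the rank of $J$ is at most $2mq$. Also $J(\phi Q)=0$ for every real scalar pseudo-polynomial $\phi$.

*Lemma 5:* Let $Q$ be resonant, and assume that:

(a) $J$ has rank $2mq$ on $\mathcal H_h$;

(b) $\ker J\cap\mathcal H_{n+1}(E)=\mathcal C_1Q$;

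(c) if $\phi\in\mathcal C_{n+1}$ and $\int\phi\operatorname{tr}(\Omega Q^{-1})=0$ for all $\Omega\in\ker J\cap\mathcal H_h$, then $\phi=0$.

Then $(1,Q_\gamma)$, where $Q_\gamma=Q+\gamma^2I$, is $h$-regular for all small $\gamma>0$.

*Proof:* Near $\theta_p$, choose a smooth coordinate $t$ in which the smallest eigenvalue is $t^2$, and write $d\theta=\mu(t)dt$ with $\mu>0$. In a suitable smooth unitary frame,

$$Q=\begin{bmatrix}t^2&0\\0&Q_\perp\end{bmatrix},\qquad Y=\begin{bmatrix}\eta&y^*\\y&Y_\perp\end{bmatrix},\qquad \Omega=\begin{bmatrix}\omega&w^*\\w&\Omega_\perp\end{bmatrix},\tag{III.2}$$

with $Q_\perp>0$. In this proof primes denote $t$-derivatives. The triple $(\eta(0),\eta'(0),y(0))$ is an invertible linear function of the $p$th component of $JY$.

By (a), the triples $(\omega(0),\omega'(0),w(0))$ can be prescribed arbitrarily, at all $p$ simultaneously, with $\Omega\in\mathcal H_h$. If $J\Omega=0$, then $\omega=O(t^2)$, so the integrand in (c) is bounded.

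Suppose that regularity fails along a sequence $\gamma\to0$. Choose unit vectors $(\phi_\gamma,P_\gamma)$ in the corresponding kernels, orthogonal to $\mathcal C_1\cdot(1,Q_\gamma)$. Along a subsequence they converge to a unit vector $(\phi,P)$ orthogonal to $\mathcal C_1\cdot(1,Q)$. Put $Y_\gamma=\phi_\gamma Q_\gamma-P_\gamma$. For all $\Omega\in\mathcal H_h$,

$$\int_0^\pi\operatorname{tr}(\Omega Q_\gamma^{-1}Y_\gamma Q_\gamma^{-1})\,d\theta=0,\tag{III.3}$$

where we have used that the integrand is even.

Away from the $\theta_p$ the integrand is uniformly bounded. Near $\theta_p$, use (III.2) with $Y=Y_\gamma$ and put $H=(Q_\perp+\gamma^2I)^{-1}$. The integrand becomes

$$\frac{\omega\eta}{(t^2+\gamma^2)^2}+\frac{2\operatorname{Re}(w^*Hy)}{t^2+\gamma^2}+O(1).\tag{III.4}$$

For $f$ bounded in $C^4$, Taylor's formula gives

$$\int_{-t_0}^{t_0}\frac{f\,dt}{t^2+\gamma^2}=\frac{\pi f(0)}\gamma+O(1),\qquad \int_{-t_0}^{t_0}\frac{f\,dt}{(t^2+\gamma^2)^2}=\frac{\pi f(0)}{2\gamma^3}+\frac{\pi f''(0)}{4\gamma}+O(1),$$

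because odd terms integrate to zero. Thus, for each fixed $\Omega$, (III.3) implies

$$\sum_p\Big[\frac{\mu\omega\eta}{2\gamma^2}+\frac{(\mu\omega\eta)''}4+2\mu\operatorname{Re}(w^*Hy)\Big]_{t=0}=O(\gamma).\tag{III.5}$$

First take $\omega(0)=1$ at one resonance and $\omega(0)=0$ at the others. This shows that $\eta(0)=O(\gamma^2)$ at each resonance.

Next take $\omega(0)=0$ at every resonance. At $t=0$ we then have $(\mu\omega\eta)''=2\mu\omega'\eta'+O(\gamma^2)$. Since $\omega'(0)$ and $w(0)$ are arbitrary, (III.5) gives $\eta'(0)=O(\gamma)$ and $y(0)=O(\gamma)$.

In the limit, $J(\phi Q-P)=0$. Hence $JP=0$, and (b) gives $P=cQ$ with $c\in\mathcal C_1$.

Finally let $J\Omega=0$. Then

$$\omega=O(t^2),\qquad w=O(|t|),\qquad \eta=O(t^2+\gamma^2),\qquad y=O(|t|+\gamma),$$

so (III.4) is uniformly bounded. Dominated convergence in (III.3) gives $\int(\phi-c)\operatorname{tr}(\Omega Q^{-1})=0$. By (c), $\phi=c$. Thus $(\phi,P)\in\mathcal C_1\cdot(1,Q)$, a contradiction. ■

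### *Two linear problems*

We shall give each node $g$ resonances of its own, on top of a model of order $\nu=n-2g$. Conditions (b) and (c) will then reduce to the next two lemmas.

*Lemma 6:* Let $G$ be connected, and let the integers $g\ge1$ and $\nu\ge\max\{4,d\}$ satisfy

$$g(m-\Delta-1)\ge(d+\tfrac12)\nu+2(\Delta+2)^2.\tag{III.6}$$

Then there exist $\hat Q\in\mathcal P_\nu$ and distinct frequencies $\theta_{\ell,a}\in(0,\pi)$, for $\ell\in V$ and $1\le a\le g$, such that the solutions $Y\in\mathcal H_{\nu+1}(E)$ of

$$[Y\hat Q^{-1}]_{k\ell}(e^{i\theta_{\ell,a}})=0,\qquad (k,\ell)\notin E,\quad 1\le a\le g,\tag{III.7}$$

are exactly the elements of $\mathcal C_1\hat Q$.

*Proof:* We split (III.7) into real and imaginary parts and solve each one row at a time. Delays are used to distribute the unknowns evenly between the two parts.

*Step 1: the delays.* Number the nodes so that the set $N_k^+$ of higher-numbered neighbors of $k$ has size $d_k\le d$. Put $T=\lfloor\nu/d\rfloor-1\ge0$. We choose integers $t_k\in[0,T]$, in decreasing order of $k$, so that the numbers $\tau_{k\ell}=|t_k-t_\ell|$ satisfy

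$$\frac{d_k(T-1)}2\le\sum_{\ell\in N_k^+}\tau_{k\ell}\le\frac{d_k(T+1)}2.\tag{III.8}$$

This is possible for the following reason. The upper bound holds at $t_k=\lfloor T/2\rfloor$. The sums at $t_k=0$ and $t_k=T$ add up to $d_kT$, so the lower bound holds at one of them. A unit step changes the sum by at most $d_k$, which is the length of the target interval.

*Step 2: the matrix $\hat Q$.* Let $\mathcal B$ be the space of real symmetric polynomial matrices $B(\xi)$, supported on $E$, with $\deg B_{k\ell}\le\nu-\tau_{k\ell}$. Each of the following conditions defines a Zariski open subset of $\mathcal B$.

(B1) The coefficient of $\xi^\nu$ is nonsingular, the zeros of $\det B$ are simple, and no entry of $\operatorname{adj}B$ vanishes at any of them.

(B2) For a given $k$, there is no nonzero polynomial row $c$ of degree at most $T$ such that $cB$ is supported on $N_k^+$.

(B3) If $X$ is a polynomial matrix of degree at most one and $XB$ is symmetric, then $X\in\mathcal C_1I$.

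We check separately that each subset is nonempty. Let $A$ be the adjacency matrix of a spanning tree of $G$.

For (B1), take $B=\operatorname{diag}(b_k)+\varepsilon A$, where the $b_k$ have degree $\nu$ and together have $m\nu$ distinct zeros. For small $\varepsilon\ne0$, each zero of $\det B$ is simple and close to a zero of some $b_k$. The entry $[\operatorname{adj}B]_{k\ell}$ is a power of $-\varepsilon$ times the principal minor complementary to the tree path from $k$ to $\ell$. At the zero in question, this minor is close to a product of values $b_j$ with $j\ne k$, so it is nonzero. Thus row $k$ of the adjugate has no zero entry there. The adjugate is symmetric of rank one there, so it has no zero entry at all.

For (B2), write $N_k^+=\{\ell_1,\dots,\ell_{d_k}\}$. Start from the identity matrix and set

$$B_{kk}=\xi^{d_k(T+1)},\qquad B_{k\ell_a}=B_{\ell_ak}=\xi^{(a-1)(T+1)}.$$

These degrees are allowed because $d(T+1)\le\nu$. The equation $[cB]_k=0$ forces $c_k$ and all $c_{\ell_a}$ to vanish, since they contribute disjoint ranges of powers. The other equations force the remaining entries of $c$ to vanish.

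For (B3), again take $B=\operatorname{diag}(b_k)+\varepsilon A$. Choose the $b_k$ so that no triple $(b_k,b_\ell,1)$ with $k\ne\ell$ satisfies a nontrivial linear relation with coefficients in $\mathcal C_1$. This holds generically for $\nu\ge4$, as the triple $(\xi^4,\xi^2,1)$ shows. Write $X=\operatorname{diag}(c_k)+\varepsilon W$, where $W$ has zero diagonal, and divide the equation $XB=BX^{\mathsf T}$ by $\varepsilon$. At $\varepsilon=0$ it reads

$$W_{k\ell}b_\ell-W_{\ell k}b_k+A_{k\ell}(c_k-c_\ell)=0.$$

Hence $W=0$ and all $c_k$ are equal. For small $\varepsilon\ne0$ the solution space therefore has dimension at most two, which proves (B3).

Positivity on $[-2,2]$ defines a nonempty open subset of $\mathcal B$. We can thus fix a $B$ that is positive definite there and satisfies (B1), (B3), and (B2) for every $k$. Set $\hat Q=\Lambda^*B\Lambda\in\mathcal P_\nu$.

Condition (B1) has two consequences for a polynomial row $y$. If $yB^{-1}$ is a polynomial, its degree is at most $\deg y-\nu$. If it is not, then every one of its entries has a pole, so none vanishes identically.

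*Step 3: the frequencies.* For each $k$ we define two spaces of real polynomial rows.

- $\mathcal K_k$ consists of the rows supported on $N_k^+$ with $\deg y_\ell\le\nu+\tau_{k\ell}$.
- $\mathcal S_k$ consists of the rows supported on $k$ and its neighbors such that $\deg y_\ell\le\nu+1-\tau_{k\ell}$ for $\ell\in N_k^+\cup\{k\}$, and $y_\ell\in\sum_j\mathcal C_1B_{jk}$ for each neighbor $\ell<k$.

The space $\sum_j\mathcal C_1B_{jk}$ has dimension at most $2(\Delta+1)$. From (III.8) and the bounds $d(T+1)\le\nu$ and $d(T-1)\ge\nu-3d$, we obtain

$$\dim\mathcal K_k\le d(\nu+1)+\frac\nu2,\qquad \dim\mathcal S_k\le(d+1)(\nu+2)-\frac{\nu-3d}2+2\Delta(\Delta+1).$$

Both bounds are at most the right side of (III.6).

Choose distinct points $\xi_{\ell,a}=2\cos\theta_{\ell,a}\in(-2,2)$ one after another. After choosing $\xi_{\ell,a}$, impose

$$[yB^{-1}]_\ell(\xi_{\ell,a})=0\tag{III.9}$$

on $\mathcal K_k$ and $\mathcal S_k$ for every $k$ with $(k,\ell)\notin E$.

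Suppose that what remains of one of these spaces contains a row $y$ for which $yB^{-1}$ is not a polynomial. By Step 2, all but finitely many choices of $\xi_{\ell,a}$ then lower its dimension. We choose a point that does so for all such spaces at once. Each space receives at least $g(m-\Delta-1)$ conditions. By (III.6), every row that survives all of them has $yB^{-1}$ polynomial.

*Step 4: elimination.* Let $Y$ solve (III.7). Write

$$\Lambda Y\Lambda^*=S(\xi)+(z-z^{-1})K(\xi),$$

with $S$ real symmetric and $K$ real skew-symmetric. The $(k,\ell)$ entry on the left has exponents within $\nu+1$ of $t_k-t_\ell$, so $\deg K_{k\ell}\le\nu+\tau_{k\ell}$. At the chosen frequencies, $\xi$ is real and $z-z^{-1}$ is imaginary and nonzero. Hence row $k$ of $S$ and row $k$ of $K$ each satisfy (III.9) for all $(k,\ell)\notin E$.

Suppose that the rows of $K$ before row $k$ vanish. By skew-symmetry, row $k$ belongs to $\mathcal K_k$. By Step 3 it equals $cB$ with $\deg c\le T$, and by (B2) it vanishes. Induction gives $K=0$.

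The entries of $\Lambda Y\Lambda^*$ are now invariant under $z\mapsto z^{-1}$, which forces $\deg S_{k\ell}\le\nu+1-\tau_{k\ell}$. Suppose that each row of $S$ before row $k$ has the form $cB$ with $\deg c\le1$. By symmetry, row $k$ belongs to $\mathcal S_k$, and Step 3 shows that it has the same form. Induction gives $S=XB$ with $\deg X\le1$. By (B3), $Y\in\mathcal C_1\hat Q$.

Conversely, every element of $\mathcal C_1\hat Q$ solves (III.7). ■

*Lemma 7:* Let $G$ be connected, and let the integers $\nu$ and $r\ge0$ satisfy $2\nu\ge n+1$ and $(2r+1)\lfloor\alpha^2/4\rfloor\ge n+2$. Then, for $\hat Q$ in a dense subset of $\mathcal P_\nu$, the map $\phi\mapsto M_r(\phi\hat Q^{-1})$ is injective on $\mathcal C_{n+1}$.

*Proof:* By analyticity, one example suffices. Put $N=n+1$, $w=2r+1$, $a=\lfloor\alpha/2\rfloor$ and $b=\lceil\alpha/2\rceil$, so that $abw>N$. To $\alpha$ pairwise unlinked nodes assign the delays

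$$\min\{r+jw,N\}\quad(0\le j<a),\qquad \min\{jaw-1,N\}\quad(1\le j\le b).$$

Give all other nodes the delay $\nu$. Linked nodes then have delays differing by at most $\nu$.

Each integer in $[0,N]$ lies below a delay from the second list by an amount in $[0,\min\{aw-1,N\}]$. That amount is within $r$ of a delay from the first list. So each integer in $[0,N]$ is within $r$ of a difference of two delays.

Let $B=I-\varepsilon A$, where $A$ is the adjacency matrix of $G$ and $\varepsilon>0$ is small. Since $G$ is connected, every entry of $B^{-1}$ is positive. For $\hat Q=\Lambda^*B\Lambda\in\mathcal P_\nu$, we have

$$[\phi\hat Q^{-1}]_{k\ell}=[B^{-1}]_{k\ell}\,z^{t_\ell-t_k}\phi.$$

Hence a nonzero multiple of every coefficient of $\phi$ occurs in $M_r(\phi\hat Q^{-1})$. ■

### *Uniqueness from few lags*

*Theorem 8:* Let $G$ be connected. Let $g\ge1$ and $r\ge0$ be integers such that, with $\nu=n-2g$,

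$$\begin{aligned}\nu&\ge\max\{4,\ d,\ (n+1)/2\},\\ g(m-\Delta-1)&\ge(d+\tfrac12)\nu+2(\Delta+2)^2,\\ (2r+1)\lfloor\alpha^2/4\rfloor&\ge n+2.\end{aligned}\tag{III.10}$$

Then a generic model of order $n$ on $G$ is determined by $R_0,\dots,R_{2g+r}$ up to finitely many alternatives. It is determined uniquely, among all models of order $n$ on $G$, by $R_0,\dots,R_{2g+r+1}$.

*Proof:* Put $h=2g+r$. By Proposition 4 and Lemma 5, it suffices to construct a resonant matrix satisfying (a), (b) and (c).

Take $\hat Q$ and the frequencies from Lemma 6. The conclusion of that lemma is a maximal rank condition, so it survives small changes of $\hat Q$. We may therefore assume the conclusion of Lemma 7 as well. Define

$$s_\ell=\prod_{a=1}^g(\xi-2\cos\theta_{\ell,a}),\qquad D=\operatorname{diag}(s_\ell),\qquad Q^0=D\hat QD\in\mathcal H_n(E).$$

Index the $q=mg$ frequencies by $p=(\ell,a)$. At $\theta_p$, the kernel of $Q^0$ is spanned by the coordinate vector $e_\ell$, and $\det Q^0$ has a zero of order exactly two. Thus $Q^0$ is resonant.

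*Moving the resonances.* We perturb $Q^0$ so that its kernel vectors spread over the graph. Consider $Q^0+\operatorname{diag}(\rho_k)$ with $\rho_k\in\mathcal C_{2g-1}$, and let $\lambda_p(\theta;\rho)$ be its smallest eigenvalue near $\theta_p$. We solve

$$\lambda_p(\theta_p+\varepsilon;\rho)=\dot\lambda_p(\theta_p+\varepsilon;\rho)=0\qquad\text{for all }p.\tag{III.11}$$

At $\rho=0$, the first variation of $\lambda_p$ is $\sum_k\rho_k|u_k(\theta)|^2$, where $u(\theta)$ is the unit eigenvector. Here $|u_k(\theta)|^2=\delta_{k\ell}+O((\theta-\theta_p)^2)$. The linearization of (III.11) in $\rho$ is therefore

$$\rho\mapsto\big(\rho_\ell(e^{i\theta_p}),\ \dot\rho_\ell(e^{i\theta_p})\big)_p.$$

This map is invertible by Hermite interpolation. The implicit function theorem gives a smooth family $Q^\varepsilon\in\mathcal H_n(E)$ satisfying (III.11).

For small $\varepsilon$, the second derivatives $\ddot\lambda_p$ stay positive near the $\theta_p$, and $Q^\varepsilon$ stays positive definite on the rest of $[0,\pi]$. Hence $Q^\varepsilon$ is resonant, with resonances at $\theta_p+\varepsilon$. Normalize its kernel vector $u_p^\varepsilon$ to have $\ell$th entry one, and let $J^\varepsilon$ be the corresponding map. It depends continuously on $\varepsilon$.

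*Condition (a).* The equation $J^0Y=0$ says that $s_ks_\ell$ divides $Y_{k\ell}$ for all $k,\ell$, including $k=\ell$. Hence

$$\ker J^0\cap\mathcal H_h=D\mathcal H_rD,\qquad \ker J^0\cap\mathcal H_{n+1}(E)=D\mathcal H_{\nu+1}(E)D.\tag{III.12}$$

The first space has codimension $2gm^2=2mq$ in $\mathcal H_h$. This is the largest possible rank, so (a) holds for all small $\varepsilon$.

*Condition (c).* Let $\hat\Omega\in\mathcal H_r$, and let $\Omega^\varepsilon$ be the orthogonal projection of $D\hat\Omega D$ onto $\ker J^\varepsilon\cap\mathcal H_h$. Since the rank is constant, $\Omega^\varepsilon\to D\hat\Omega D$.

By (III.2), the functions $\operatorname{tr}(\Omega^\varepsilon(Q^\varepsilon)^{-1})$ are uniformly bounded. They converge almost everywhere to $\operatorname{tr}(\hat\Omega\hat Q^{-1})$. As $\hat\Omega$ runs through a basis of $\mathcal H_r$, the functionals

$$\phi\mapsto\int\phi\operatorname{tr}\big(\Omega^\varepsilon(Q^\varepsilon)^{-1}\big)$$

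thus converge to functionals that separate $\mathcal C_{n+1}$, by Lemma 7. So (c) holds for small $\varepsilon$.

*Condition (b).* For $p=(\ell,a)$, put $U=V\setminus\{\ell\}$. The perturbation has not changed the off-diagonal entries. Therefore, with everything evaluated at $\theta_p+\varepsilon$,

$$(u_p^\varepsilon)_U=s_\ell\,v_p^\varepsilon,\qquad v_p^\varepsilon=-(Q^\varepsilon_{UU})^{-1}D_{UU}\hat Q_{U\ell}.$$

The vector $v_p^\varepsilon$ is continuous at $\varepsilon=0$, and

$$v_p^0=\frac{D_{UU}^{-1}[\hat Q^{-1}]_{U\ell}}{[\hat Q^{-1}]_{\ell\ell}}.\tag{III.13}$$

For small $\varepsilon\ne0$, the factor $s_\ell$ does not vanish at $\theta_p+\varepsilon$. If $P\in\mathcal H_{n+1}(E)$ and $(k,\ell)\notin E$, then $P_{k\ell}=0$. Hence $J^\varepsilon P=0$ implies

$$P_{kU}(e^{i(\theta_p+\varepsilon)})\,v_p^\varepsilon=0,\qquad p=(\ell,a),\quad(k,\ell)\notin E.\tag{III.14}$$

The system consisting of $J^\varepsilon P=0$ and (III.14) is continuous in $\varepsilon$. At $\varepsilon=0$, (III.12) gives $P=DYD$ with $Y\in\mathcal H_{\nu+1}(E)$. By (III.13), equations (III.14) then become exactly (III.7). So the solution space at $\varepsilon=0$ has dimension two.

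It follows that $\ker J^\varepsilon\cap\mathcal H_{n+1}(E)$ has dimension at most two for small $\varepsilon\ne0$. It contains $\mathcal C_1Q^\varepsilon$, so (b) holds. ■

## IV. Identification of graphical models from short data strings

### *The number of lags*

*Corollary 9:* For each $\Delta$ there is a constant $C_\Delta$ with the following property. Let $G$ be connected, with degrees at most $\Delta$ and $m\ge C_\Delta$ nodes, and let $n\ge\max\{6,d+2\}$. Then (I.2) holds. If in addition $n\le(2m-C_\Delta)/(2d+1)$, then $h^*(G,n)\le3$.

*Proof:* The lower bound is (II.2). For the upper bound, take

$$g=\left\lceil\frac{(d+\frac12)n+2(\Delta+2)^2}{m-\Delta-1}\right\rceil,$$

and let $r$ be the least nonnegative integer satisfying the last line of (III.10). Then

$$r\le\frac{n+2}{\lfloor\alpha^2/4\rfloor}=O_\Delta(n/m^2).$$

The second line of (III.10) holds by the choice of $g$. If $g=1$, the first line follows from the hypothesis on $n$. If $g\ge2$ and $m$ is large, then $n$ is at least a positive multiple of $m$ depending only on $\Delta$, and $g=O_\Delta(n/m)$. The first line then holds as well.

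Theorem 8 gives $h^*\le2g+r+1$, which implies (I.2). Under the additional hypothesis, $g=1$ and $r=0$ once $C_\Delta$ is large enough. ■

In particular, as $m\to\infty$ and $n/m\to\infty$, the following asymptotics hold.

| Graph | $h^*(G,n)$ |
|---|---|
| Tree of bounded degree | $(3+o(1))\,n/m$ |
| Band graph, with links $0<\lvert k-\ell\rvert\le d$ and $d$ fixed | $(2d+1+o(1))\,n/m$ |
| Cubical box in $\mathbb Z^d$, with $d$ fixed | $(2d+1+o(1))\,n/m$ |

The numerical example in Section I is the case $m=1000$, $\Delta=3$, $d=g=1$, $r=0$ of Theorem 8.

### *Unknown graphical structure*

Let $\mathcal G$ be a family of connected graphs on $V$, all with $L$ links and all satisfying (III.10) with the same $g$ and $r$. The uniqueness statement of Theorem 8 remains true if the competing model may have any graph in $\mathcal G$, or any graph with fewer than $L$ links.

To see this, repeat the proof of Proposition 4 on the disjoint union of the parameter sets, placing those with fewer links in $Z$. The argument does not require $Q$ and $Q'$ to have the same sparsity pattern. In the numerical example, the four lags therefore also identify the tree among all trees with degrees at most three.

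### *Estimation*

Assume (III.10) and put $h=2g+r+1$. Suppose that we observe $N$ independent strings, each consisting of $h+1$ consecutive samples from a generic model $\vartheta$. Let $\hat R$ be the list of sample lags, and let $\hat\vartheta$ minimize $\|F_h(\cdot)-\hat R\|$ over a fixed compact subset of $\Theta$ containing $\vartheta$.

The map $F_h$ is an immersion at $\vartheta$, and its fiber through $\vartheta$ is a single point. Hence there is a $c>0$ such that

$$\|F_h(\vartheta')-F_h(\vartheta)\|\ge c\,\|\vartheta'-\vartheta\|$$

on the compact set. It follows that

$$\|\hat\vartheta-\vartheta\|\le\frac2c\,\|\hat R-F_h(\vartheta)\|=O_P(N^{-1/2}).$$

Thus $\psi$ and $Q$ can be estimated at the parametric rate from strings much shorter than the order of the model. We give no lower bound for $c$, which may be very small, and the minimization is not convex.

## V. Conclusions

The moving-average part of a graphical ARMA model is a free parameter of the full covariance matching problem only when the graph is a disjoint union of cliques. On every other graph it is generically determined up to finitely many choices. On large connected graphs of bounded degree, and for orders $n\ge\max\{6,d+2\}$, a generic model is determined uniquely by about $(2d+1)n/m$ lags plus a constant. For trees, band graphs and lattice boxes this asymptotically meets the parameter count.

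Several questions remain open. For general dense graphs we have proved finiteness, but not uniqueness, from the lags $0,\dots,n$. For regular graphs, the leading terms in (I.2) differ by a factor of less than two. We have also not addressed efficient and numerically stable reconstruction.
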